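# An Elementary Proof of Ryabko's Theorem on the Prediction of Stationary Sequences

Claude

*Autonomous unpublished manuscript*

Ryabko showed that a single measure predicts every stationary process over a finite alphabet: for any fixed prediction length, the time-averaged logarithmic error tends to zero almost surely, and so does its expectation. A short proof is given that treats ergodic and nonergodic processes together. It does not use the Shannon–McMillan–Breiman theorem, any ergodic theorem, martingale convergence, ergodic decomposition, or Kolmogorov complexity. The main step is an induction on word length.

## 1. Introduction

A source emits letters of a finite alphabet $A$, $|A|\ge 2$. After $t$ letters, an observer must assign probabilities to the possible continuations, knowing only that the source is stationary. The main result of Ryabko [1] is that this knowledge suffices. There is a mixture $\rho$ of Markov measures whose forecasts, on average over time, are asymptotically as good under logarithmic loss as those of an observer who knows the source.

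Our purpose is to prove this theorem from first principles. Informally, the argument runs as follows. Approximate the source $\mu$ by a Markov chain $\nu$, and call a long word bad if it is exponentially more probable under $\mu$ than under $\nu$. Under $\nu$, it is exponentially unlikely that bad words start at an appreciable fraction of the positions. Since the relative entropy per letter of $\mu$ with respect to $\nu$ is small, the expected fraction is also small under $\mu$. By stationarity, this expected fraction tends to the probability that a bad word starts at position zero, which is the probability we need to bound.

We now fix the notation, which largely follows [1]. Let $\mathbb N=\{0,1,\dots\}$, let $A^T$ be the set of words of length $T$, and let $\Omega(A)$ be the space of sequences $\omega=x_0x_1\dots$. Put $X_T=x_0\dots x_{T-1}$. The length of a word $y$ is $|y|$, and logarithms are to base 2. All measures are probability measures. We write $\mu(y)$ for the probability that $\omega$ begins with $y$, so that the empty word has probability 1, and $E_\mu$ for expectation. A measure $\mu$ is *stationary* if

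$$\sum_{a\in A}\mu(ay)=\mu(y)\quad\text{for every word } y.$$

If the source is $\mu$ and a measure $\pi$ is used to predict $n$ steps ahead, the error at time $t$ and its mean are

$$r(\mu,\pi,t,n,\omega)=\log\frac{\mu(x_t\dots x_{t+n-1}\mid X_t)}{\pi(x_t\dots x_{t+n-1}\mid X_t)},\qquad \bar r(\mu,\pi,t,n)=E_\mu\, r(\mu,\pi,t,n,\omega).$$

The one-step errors accumulated before time $T$ add up to

$$L_T^\pi=\log\frac{\mu(X_T)}{\pi(X_T)}.$$

We discard the $\mu$-null set on which some $\mu(X_T)$ vanishes. For any function $f\ge0$ on $A^T$,

$$E_\mu\frac{f(X_T)}{\mu(X_T)}=\sum_{y\in A^T:\ \mu(y)>0}f(y)\le\sum_{y\in A^T}f(y).\tag{1}$$

The proof in [1] shows, for ergodic $\mu$, that $-T^{-1}\log\rho(X_T)$ and $-T^{-1}\log\mu(X_T)$ both converge to the entropy. The first limit comes from the ergodic theorem and a theorem on Kolmogorov complexity, and the second is the Shannon–McMillan–Breiman theorem. The general case is then reduced to the ergodic one by decomposition, with details given for two components. Later accounts replace Kolmogorov complexity by Markov's inequality applied to (1), a step known as Barron's inequality [4], which we also use. The simplest treatment known to us is of this kind (see [5, Sec. 2] for ergodic sources). It still rests on the ergodic and Shannon–McMillan–Breiman theorems.

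The latter theorem carries most of the difficulty. The sandwich proof of Algoet and Cover [6], whose Markov approximation we share, needs the ergodic theorem and martingale convergence on the infinite past. The covering proof of Ornstein and Weiss [7, 8] avoids martingales, but combines the ergodic theorem with packing and counting estimates. Hochman [9] obtains convergence without either tool, together with upcrossing bounds, from a covering lemma with many levels. Tal [10] passes from convergence in probability to almost sure convergence for ergodic sources by parsing the sequence.

These covering arguments are the closest predecessors of ours. The device of skipping over a bad block and then averaging by stationarity is familiar from the proof of the ergodic theorem by Katznelson and Weiss [11]. The simplification here comes from defining bad words by the *ratio* $\mu/\nu$ and weighting words by $\nu$ instead of counting them. Packing and counting then reduce to one recursion, and neither of the two entropy limits has to be established.

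Section 2 contains this recursion and the resulting inequality. Section 3 defines $\rho$ and states the theorem, and Section 4 examines the hypotheses through examples. The remaining proofs are collected in the Appendix.

## 2. Mean and Pointwise Errors for a Pair of Stationary Measures

We consider predicting measures $\nu$ for which there is a constant $C\ge1$ such that

$$\nu(uv)\le C\,\nu(u)\,\nu(v)\quad\text{for all words }u,v.\tag{2}$$

**Proposition 1.** Let $\mu$ and $\nu$ be stationary measures on $\Omega(A)$. Suppose that $\nu$ satisfies (2), that $\nu(y)>0$ whenever $\mu(y)>0$, and that $E_\mu L_T^\nu\le\delta T$ for all $T$. Then for every $\varepsilon>0$

$$\mu\Big\{\limsup_{T\to\infty}\frac{L_T^\nu}{T}>2\varepsilon\Big\}\le\frac{\delta}{\varepsilon}.\tag{3}$$

*Remark 1.* Condition (2) is called upper decoupling. Almost sure limits under such conditions are usually derived from Kingman's subadditive ergodic theorem (see [12]), and (3) could be deduced from that theorem and the Shannon–McMillan–Breiman theorem. Our contribution is the direct proof.

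*Proof.* Fix $m\ge1$. Call a word $w$ *bad* if $|w|\ge m$ and $\mu(w)>2^{2\varepsilon|w|}\nu(w)$. The $\mu$-probabilities of the words of any given length sum to 1, so

$$C\sum_{w\text{ bad}}2^{\varepsilon|w|}\nu(w)\le C\sum_{l\ge m}2^{-\varepsilon l}=:\eta.\tag{4}$$

Let $V(y)$ be the number of positions of $y$ at which there starts a bad word lying entirely within $y$. We claim that

$$S_T:=\sum_{y\in A^T}\nu(y)\,2^{\varepsilon V(y)}\le(1+\eta)^T.\tag{5}$$

Clearly $S_0=1$. For $T\ge1$, divide the words $y\in A^T$ into two classes.

1) If $y$ has no bad prefix, write $y=au$ with $a\in A$. Then $V(y)=V(u)$. Since $\sum_a\nu(au)=\nu(u)$, these words contribute at most $S_{T-1}$.

2) Otherwise $y=wu$ with $w$ bad. Then $V(y)\le|w|+V(u)$ and $\nu(y)\le C\nu(w)\nu(u)$.

Hence, by (4) and the induction hypothesis,

$$S_T\le S_{T-1}+C\sum_{w\text{ bad},\ |w|\le T}2^{\varepsilon|w|}\nu(w)\,S_{T-|w|}\le(1+\eta)^{T-1}+\eta(1+\eta)^{T-1},$$

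which proves (5).

We pass from $\nu$ to $\mu$ by the standard change of measure. Jensen's inequality and (1) give

$$\varepsilon E_\mu V(X_T)-E_\mu L_T^\nu=E_\mu\log\frac{\nu(X_T)\,2^{\varepsilon V(X_T)}}{\mu(X_T)}\le\log S_T\le T\log(1+\eta).\tag{6}$$

Let $b_l$ be the $\mu$-probability that $X_l$ has a bad prefix. By stationarity of $\mu$, the suffix of $X_T$ of length $l$ is distributed as $X_l$, and therefore

$$E_\mu V(X_T)=b_1+\dots+b_T.$$

The numbers $b_l$ increase to the probability $b$ that $\omega$ has a bad prefix. Dividing (6) by $T$ and letting $T\to\infty$, we obtain

$$\varepsilon b\le\delta+\log(1+\eta).$$

Whatever the value of $m$, every $\omega$ in the event in (3) has a bad prefix. Since $\eta\to0$ as $m\to\infty$, inequality (3) follows. Q.E.D.

## 3. Prediction for the Class of Stationary Measures

We recall the construction of $\rho$ from [1, 2]. For $k\in\mathbb N$, let $\Theta_k$ be the set of transition tables $\theta=(\theta(a\mid\alpha))$, $a\in A$, $\alpha\in A^k$. It is a product of $|A|^k$ simplices. Let $r_{\alpha a}(y)$ count the occurrences of $\alpha a$ in $y$, overlaps included, and put

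$$P_\theta(y)=\prod_{\alpha\in A^k}\prod_{a\in A}\theta(a\mid\alpha)^{r_{\alpha a}(y)}\qquad(0^0=1).$$

Let $D_k$ be the distribution on $\Theta_k$ with density proportional to $\prod_{\alpha,a}\theta(a\mid\alpha)^{-1/2}$. The Krichevsky–Trofimov measure [3] of memory $k$ is given by $\rho_k(y)=|A|^{-|y|}$ for $|y|\le k$, and by

$$\rho_k(y)=|A|^{-k}\int_{\Theta_k}P_\theta(y)\,dD_k(\theta)\qquad\text{for }|y|>k.\tag{7}$$

Evaluating this Dirichlet integral gives the form in which $\rho_k$ is defined in [1]:

$$\rho_k(y)=|A|^{-k}\prod_{\alpha\in A^k}\frac{\Gamma(|A|/2)}{\Gamma(1/2)^{|A|}}\cdot\frac{\prod_{a}\Gamma(r_{\alpha a}(y)+1/2)}{\Gamma\big(\sum_a r_{\alpha a}(y)+|A|/2\big)}.$$

Finally,

$$\rho(y)=\sum_{k}\lambda(k)\rho_k(y),\tag{8}$$

where $\lambda$ is a probability distribution on $\mathbb N$ with $\lambda(k)>0$ for all $k\ge1$. In [1], $\lambda$ comes from Levenshtein's code for the integers. The particular choice plays no role here.

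**THEOREM 1** (Ryabko [1]). For every stationary measure $\mu$ on $\Omega(A)$, ergodic or not, and every fixed $n\in\mathbb N$,

$$\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}r(\mu,\rho,t,n,\omega)=0\quad\text{for }\mu\text{-almost all }\omega,\tag{9}$$

and

$$\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\bar r(\mu,\rho,t,n)=0.\tag{10}$$

To apply Proposition 1, we place a Markov measure between $\mu$ and $\rho$. The properties required of it are standard.

**Proposition 2.** For every stationary $\mu$ and every $\delta>0$, there are a constant $c>0$ and a stationary Markov measure $\nu$ of finite memory such that $\nu$ satisfies (2), $\nu(y)>0$ whenever $\mu(y)>0$, and

$$E_\mu L_T^\nu\le\delta T\quad\text{for all }T,\tag{11}$$

$$\rho(y)\ge c\,2^{-\delta|y|}\nu(y)\quad\text{for all words }y.\tag{12}$$

Both statements are proved in full in the Appendix.

## 4. Discussion and Examples

The definition of $\rho$ enters the argument only through (12), whose proof uses only that $D_k$ has a positive density. The same proof therefore covers any positive prior densities, including the uniform ones that lead to Laplace's rule of succession. Stirling's formula is not needed.

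A simple example shows how Proposition 1 accommodates a nonergodic source. Let $A=\{0,1\}$, and let $\nu$ describe tosses of a fair coin. For $0<q<1$, let the source $\mu_q$ emit $000\dots$ with probability $q$ and follow $\nu$ otherwise. By convexity of relative entropy, $E_{\mu_q}L_T^\nu\le qT$, so we may take $\delta=q$. The limit of $L_T^\nu/T$ is 1 on the zero sequence and 0 elsewhere. Thus a good approximation in the mean may serve one component of the source poorly, but such a component must have small probability. This is what (3) asserts, and it is enough because $\rho$ competes with every Markov approximation at once.

The stationarity of $\mu$ is essential in passing from the mean to individual sequences. Keep the same $\nu$, and let $\mu$ emit independent blocks of lengths $2^j$, $j\ge1$, with block $j$ drawn from $\mu_{1/(j+1)}$. The preceding bound, applied to each full or partial block, gives $E_\mu L_T^\nu=o(T)$. On the other hand, by the second Borel–Cantelli lemma, almost surely infinitely many blocks consist of zeros. If block $j$ does, it contributes at least $2^j-\log(j+1)$ to $L_T^\nu$, while each earlier block contributes at least $-1$. Since block $j$ ends at $T=2^{j+1}-2$, we have $\limsup L_T^\nu/T\ge1/2$ almost surely.

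## APPENDIX

**Proof of Theorem 1.** Write $L_T=L_T^\rho$. Since $r(\mu,\rho,t,n,\omega)=L_{t+n}-L_t$,

$$\sum_{t=0}^{T-1}r(\mu,\rho,t,n,\omega)=\sum_{j=0}^{n-1}(L_{T+j}-L_j).$$

Each $L_j$ takes finitely many finite values, and $n$ is fixed. It is therefore enough to show that $E_\mu L_T/T\to0$ and that $L_T/T\to0$ almost surely.

Let $0<\delta\le\varepsilon$, and take $\nu$ and $c$ from Proposition 2. By (12),

$$L_T\le L_T^\nu+\delta T-\log c.\tag{A.1}$$

By (1) with $f=\rho$,

$$E_\mu2^{-L_T}\le1.\tag{A.2}$$

Jensen's inequality applied to (A.2), together with (A.1) and (11), gives

$$0\le E_\mu L_T\le2\delta T-\log c.$$

As $\delta$ is arbitrarily small, $E_\mu L_T/T\to0$. This proves (10).

Next, (A.1) and Proposition 1 give

$$\mu\{\limsup L_T/T>3\varepsilon\}\le\mu\{\limsup L_T^\nu/T>2\varepsilon\}\le\delta/\varepsilon.$$

The left-hand side does not depend on $\delta$, so it is zero. In the other direction, (A.2) and Markov's inequality give $\mu\{L_T<-\varepsilon T\}\le2^{-\varepsilon T}$. By the Borel–Cantelli lemma, $\liminf L_T/T\ge-\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence, we obtain $L_T/T\to0$ almost surely, and hence (9). Q.E.D.

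**Proof of Proposition 2.** The numbers $h_j=-E_\mu\log\mu(x_j\mid X_j)$ are finite and nonnegative. Choose $k\ge1$ such that

$$h_k\le\delta+\inf_{j\ge1}h_j.$$

Define $p\in\Theta_k$ by $p(a\mid\alpha)=\mu(\alpha a)/\mu(\alpha)$, taking any distribution $p(\cdot\mid\alpha)$ when $\mu(\alpha)=0$. Let $\nu$ be the Markov measure whose first $k$ letters are distributed according to $\mu$ and whose transition table is $p$.

The measures $\nu$ and $\mu$ agree on words of length $k+1$. Hence the states $x_0\dots x_{k-1}$ and $x_1\dots x_k$ of the chain have the same distribution, and $\nu$ is stationary. If $\mu(y)>0$, then by stationarity all subwords of $y$ have positive $\mu$-probability, so $\nu(y)>0$.

To prove (2), let $v'$ consist of the first $\min(k,|v|)$ letters of $v$. If $\nu(v')=0$, then $\nu(uv)=0$ by stationarity. Otherwise, by the Markov property,

$$\nu(uv)=\nu(uv')\,\frac{\nu(v)}{\nu(v')}\le\frac{\nu(u)\,\nu(v)}{\nu(v')}.$$

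There are only finitely many possible words $v'$, so (2) holds.

To prove (11), note that $L_T^\nu=0$ for $T\le k$. For $T>k$, expand both measures into products of conditional probabilities. By stationarity of $\mu$, we have $-E_\mu\log p(x_j\mid x_{j-k}\dots x_{j-1})=h_k$ for every $j\ge k$. Therefore

$$E_\mu L_T^\nu=\sum_{j=k}^{T-1}(h_k-h_j)\le\delta T.$$

To prove (12), we restrict the integral (7) to tables near $p$, as is customary in Bayesian consistency arguments [13]. The set

$$U=2^{-\delta}p+(1-2^{-\delta})\Theta_k\subset\Theta_k$$

is a scaled copy of $\Theta_k$. It has positive volume, so $D_k(U)>0$. Every $\theta\in U$ satisfies $\theta(a\mid\alpha)\ge2^{-\delta}p(a\mid\alpha)$ for all $a$ and $\alpha$, and hence, for $|y|>k$,

$$P_\theta(y)\ge2^{-\delta|y|}P_p(y)\ge2^{-\delta|y|}\nu(y).$$

By (7) and (8), inequality (12) holds for these words with $c=\lambda(k)|A|^{-k}D_k(U)$. It also holds for $|y|\le k$, since then $\rho(y)\ge\lambda(k)|A|^{-k}\ge c$. Q.E.D.

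## LITERATURE CITED

1. B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Probl. Peredachi Inf.*, 24, No. 2, 3–14 (1988).
2. B. Ya. Ryabko, "Twice-universal coding," *Probl. Peredachi Inf.*, 20, No. 3, 24–28 (1984).
3. R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, 27, No. 2, 199–207 (1981).
4. A. R. Barron, *Logically Smooth Density Estimation*, Ph.D. thesis, Stanford Univ. (1985).
5. Ł. Dębowski, "Universal densities exist for every finite reference measure," arXiv:2209.11981 (2022).
6. P. H. Algoet and T. M. Cover, "A sandwich proof of the Shannon–McMillan–Breiman theorem," *Ann. Probab.*, 16, No. 2, 899–909 (1988).
7. D. Ornstein and B. Weiss, "The Shannon–McMillan–Breiman theorem for a class of amenable groups," *Israel J. Math.*, 44, 53–60 (1983).
8. P. C. Shields, *The Ergodic Theory of Discrete Sample Paths*, Amer. Math. Soc., Providence (1996).
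9. M. Hochman, "Upcrossing inequalities for stationary sequences and applications," *Ann. Probab.*, 37, No. 6, 2135–2149 (2009).
10. M. Tal, "Parsings of stationary processes, stopping times and the fundamental pointwise convergence theorems of ergodic theory," arXiv:2501.02615 (2025).
11. Y. Katznelson and B. Weiss, "A simple proof of some ergodic theorems," *Israel J. Math.*, 42, 291–296 (1982).
12. R. Raquépas, "A gapped generalization of Kingman's subadditive ergodic theorem," arXiv:2211.13134 (2022).
13. L. Schwartz, "On Bayes procedures," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 4, 10–26 (1965).
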